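# The Exact Asymptotic Regret of Thompson Sampling for Learning with Polynomial Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling with polynomial features, initialised on a barycentric spanner, is a natural algorithm for dynamic pricing. The frequentist guarantees available for it require its posterior variance to be inflated. We analyse the unmodified algorithm, for any degree and any number of products. For every nondegenerate revenue function, possibly with many local maxima, we prove that its expected regret after $T$ rounds is $(c_k+o(1))\sigma\sqrt T$. Here $\sigma^2$ is the noise variance, $k$ is the number of optimal prices strictly inside their allowed ranges, and $c_k\in[k,\sqrt2\,k]$ depends only on $k$. The leading term has no logarithmic factor and is independent of the degree, the curvature of the revenue and the initialisation. For linear demand with interior optimal prices, no policy can improve it by more than a factor of two in the local minimax sense.

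## Introduction

### Background

In dynamic pricing, a seller repeatedly posts prices and observes a noisy revenue. If the mean revenue is a polynomial of degree $n$ in $m$ prices, this is a linear bandit of dimension $d=\binom{m+n}{n}$.

For one product, Amballa, Gupta, and Bhat (2021) characterised the barycentric spanner (Awerbuch and Kleinberg 2008) of the polynomial features. They proposed to query it once and then run Thompson sampling (TS) with the exact Gaussian posterior. Their experiments showed low regret, even when the assumed degree was too large. They gave no regret bound, and left multivariate polynomials and multi-product pricing for future work.

### Thompson Sampling without Inflation

The general frequentist bound for linear TS is $\tilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal 2013; Abeille and Lazaric 2017). It requires the posterior variance to be inflated by a factor of order $d\ln T$. This factor offsets the squared standardised error of least squares, which can grow logarithmically under an adaptive design even when one fits a straight line (Lai and Wei 1982). Without inflation, regret can be linear for a time exponential in $d$ (Hamidi and Bayati 2020). Bayesian bounds need no inflation, but they average over a prior and grow with $d$ (Russo and Van Roy 2014).

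Abeille, Janz, and Pike-Burke (2025) removed the inflation for smooth, strongly convex action sets and obtained regret $\tilde O(d\sqrt T)$. The convex hull of the polynomial features is neither smooth nor strongly convex. Gopalan (2027) attained $O(d\sqrt T)$ with modified sampling schemes, and asked whether ordinary TS can be analysed without these geometric assumptions.

### Present Work

We determine the asymptotic regret of ordinary TS for polynomial features, and more generally for smooth features on a box. Our contributions are the following.

1. We show that the regret is $(c_k+o(1))\sigma\sqrt T$ at every nondegenerate instance, and that the normalised regret has a limit law depending only on $k$.
2. We prove a reverse Poincaré inequality for the prices chosen by TS: a function that is small at these prices also has a small gradient there.
3. We deduce that the squared standardised error is $O(\ln\ln T)$ with an exponential tail. This is why inflation is unnecessary.
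4. We show that $c_k$ is within a factor of two of the best possible constant for linear demand.

## Thompson Sampling with Smooth Features

### Notations and Definitions

Let $\mathcal X=[0,1]^m$, and let $\mathcal F$ be a $d$-dimensional space of $C^3$ functions on $\mathcal X$ that contains the affine functions. The unknown revenue $f$ lies in $f_0+\mathcal F$, where $f_0\in C^3$ is known. In the main example, $f_0=0$ and $\mathcal F$ consists of the polynomials of degree at most $n$.

In round $t$ the seller chooses $x_t$ and observes $f(x_t)+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussians. Write $f^*=\max f$, $\Delta=f^*-f$, and
$$\mathrm{Reg}_T=\sum_{t\le T}\Delta(x_t),\qquad R(T)=\mathbb E\,\mathrm{Reg}_T .$$

The first $d$ prices are fixed points whose feature vectors form a basis, such as a barycentric spanner. For $t\ge d$, equip $\mathcal F$ with the inner product $\langle g,h\rangle_t=\sum_{s\le t}g(x_s)h(x_s)$. Let $\hat f_t$ be the least squares estimate, and let $\gamma_t$ be a fresh standard Gaussian element of $(\mathcal F,\|\cdot\|_t)$. TS plays
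$$x_{t+1}=X(\tilde f_t),\qquad \tilde f_t=\hat f_t+\sigma\gamma_t,$$
where $X(h)$ is a fixed measurable choice of a maximiser of $h$. For univariate polynomials this is Algorithm 1 of Amballa, Gupta, and Bhat (2021), with the arg min in its Step 4 read as an arg max.

Every $x\in\mathcal X$ lies in exactly one relatively open face $F$ of the box. Let $\nabla_F$ be the gradient in the coordinates that vary on $F$, and put $\nabla^\circ g(x)=\nabla_Fg(x)$.

We call $f$ *Morse* if, for every face $F$, the Hessian of $f$ along $F$ is nonsingular at each point of $\bar F$ where $\nabla_Ff=0$. We call $f$ *nondegenerate* if, in addition, it has a unique maximiser $x^*$, and $\partial_if(x^*)\ne0$ whenever $x_i^*\in\{0,1\}$. Almost every $f\in f_0+\mathcal F$ is nondegenerate. This follows from Sard's theorem and the almost everywhere differentiability of $p\mapsto\max_x(f(x)+p\cdot x)$.

Throughout, $T$ is large, $L=\ln T$ and $\lambda=\ln L$. The constants $C$ and $K$ may change between occurrences. They depend on the instance and the initial prices, but not on $T$.

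### Main Results

All proofs are in the supplementary material.

**Theorem 1.** *There are constants $c_k\in[k,\sqrt2\,k]$, $k\ge0$, with the following property. If $f$ is nondegenerate and exactly $k$ coordinates of $x^*$ lie in $(0,1)$, then TS satisfies*
$$\lim_{T\to\infty}\frac{R(T)}{\sigma\sqrt T}=c_k .$$
*Moreover, $\mathrm{Reg}_T/(\sigma\sqrt T)$ converges in distribution to a law that depends only on $k$.*

Dividing all revenues by $\sigma$, we assume from now on that $\sigma=1$. Put $e_t=\hat f_t-f$, $Q_t=\|e_t\|_t^2$ and $Q^*=\max_{d\le t\le T}Q_t$.

Theorem 1 rests on two propositions. Both refer to an event $\mathcal E$ of probability at least $1-3T^{-2}$, defined in Lemma 1. The first is the reverse Poincaré inequality, which holds for every $f$.

**Proposition 1.** *On $\mathcal E$, for all $d\le t\le T$ and all $g\in\mathcal F$,*
$$\sum_{s\le t}|\nabla^\circ g(x_s)|^4\le CL^4\|g\|_t^4,\qquad \sum_{s\le T}|\nabla^\circ f(x_s)|^4\le CL^7. \tag{1}$$

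**Proposition 2.** *If $f$ is Morse, then $\mathbb P(\mathcal E\cap\{Q^*>q\})\le L^Ke^{-q/3}$ for all $q\ge0$. On $\mathcal E$,*
$$\sum_{t\le T}\Delta(x_t)^2\le L^Ke^{Q^*/2}.$$
*Consequently $R(T)\le L^K\sqrt T$, even if the maximiser is not unique.*

Our last result gives a benchmark for all policies. Its proof follows the van Trees argument of Keskin and Zeevi (2014).

**Proposition 3.** *Let $f$ be a strictly concave quadratic with an interior maximiser. For every policy, the worst expected regret over a fixed neighbourhood of $f$ is at least $m\sqrt{T/2}-C$, where $C$ also depends on the neighbourhood.*

### Discussion

The quadratic and the bimodal quartic used as test cases by Amballa, Gupta, and Bhat (2021) are both nondegenerate with $k=1$. They therefore have the same asymptotic regret $c_1\sigma\sqrt T$, and fitting either with a model of degree seven leaves it unchanged. This accounts for the observed robustness to the degree. It also shows that the choice among initial bases affects only lower-order terms.

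The proof has two parts. First, Proposition 1 determines the design matrix, up to powers of $L$, from the numbers of plays near the critical points of $f$. Only $L^K$ essentially different designs can occur, and this gives Proposition 2. Second, near $x^*$ only the value and gradient of $f$ remain significantly uncertain. The algorithm then converges to a diffusion with no free parameter.

Theorem 1 is asymptotic for a fixed instance, and the lower-order terms may be large. It says nothing about degenerate revenues or arbitrary action sets.

## Conclusions

On nondegenerate instances, TS with smooth features needs no variance inflation, and the leading term of its regret depends only on the noise level and the number of unconstrained optimal prices. The exact value of $c_k$ and the regret at degenerate polynomials remain open.

# Supplementary Material

## Proofs

Choose a basis of $\mathcal F$ that is orthonormal for $\|\cdot\|_d$. Let $V_t$ be the matrix of $\|\cdot\|_t^2$, and let $S_t$ be the functional $g\mapsto\sum_{s\le t}\xi_sg(x_s)$. Then
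$$\langle e_t,g\rangle_t=S_t(g),\qquad Q_t=S_t^{\mathrm T}V_t^{-1}S_t,\qquad I\preceq V_t\preceq CtI,\qquad \|g\|_{C^3}\le C\|g\|_d.$$
Put $w_t(x)=\max\{g(x):\|g\|_t\le1\}$ and $J(h)=\max_{\mathcal X}h$. We write $\bar\Phi$ for the standard Gaussian tail, and $\mathbb E_t$ for expectation given the first $t$ rounds.

We use the method of mixtures (Abbasi-Yadkori, Pál, and Szepesvári 2011). For each deterministic $B\succ0$, the process
$$W_t^B=\det(I+B^{-1}V_t)^{-1/2}\exp\big(\tfrac12S_t^{\mathrm T}(V_t+B)^{-1}S_t\big) \tag{2}$$
is a nonnegative supermartingale with $W^B_0=1$. The same holds on any fixed subspace of $\mathcal F$.

**Lemma 1.** *There are constants $C_1\le C_2$ with $\mathbb P(\chi_d^2>C_2L)\le\min\{T^{-3},\frac12\bar\Phi(\sqrt{C_1L})\}$, and an event $\mathcal E$ of probability at least $1-3T^{-2}$, on which the following hold for $d\le t\le T$.*

1. *$Q_t\le C_1L$ and $\|\gamma_t\|_t^2\le C_2L$.*
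2. *Each of $\sum_{s=d}^{t-1}Z_s$ and $\sum_{s=d}^{t-1}\mathbb E_sZ_s$ is at most twice the other plus $CL$. This holds simultaneously for all $\|g\|_d\le1$ and integers $1\le j\le T$, with $Z_s$ any of*
$$w_s(x_{s+1})^2,\qquad \mathbf 1\{\|\gamma_s\|_s>\lambda\},\qquad g(x_{s+1})^2,$$
$$\min\{1,jg(x_{s+1})^2/20\},\qquad |\nabla^\circ g(x_{s+1})|^4\mathbf 1\{\|\gamma_s\|_s^2\le C_2L\}.$$
3. *For $Z_s=w_s(x_{s+1})^2$, both sums are at most $CL$.*

The conditional expectations in 2) are taken with $g$ held fixed. Since the statement is uniform, $g$ may afterwards be chosen to depend on the whole run.

*Proof.* Statement 1) follows from (2) with $B=I$, the maximal inequality and chi-squared tails.

For $Z\in[0,1]$ we have $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. The resulting supermartingales give 2) for any one bounded sequence, with failure probability any prescribed negative power of $T$. The listed variables are bounded by $C$ and are $CT$-Lipschitz in $g$. A union bound over $j$ and a $T^{-2}$-net proves 2).

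Finally, $\det V_{s+1}=(1+w_s(x_{s+1})^2)\det V_s$ and $w_s\le C$. Together with 2), this gives 3). □

Propositions 1 and 2 depend only on Lemma 1, and are proved after Theorem 1.

### Reduction to a Local Model

Let $f$ be nondegenerate, and put $\mathcal G=\mathcal E\cap\{Q^*\le K_1\lambda\}$. By Proposition 2 and Cauchy–Schwarz, $\mathrm{Reg}_T\le L^K\sqrt T e^{Q^*/4}$ on $\mathcal E$. Integrating the tail of $Q^*$, we can fix $K_1$ so that
$$\mathbb P(\mathcal G)\to1,\qquad \mathbb E[\mathrm{Reg}_T\mathbf 1_{\mathcal G^c}]=o(\sqrt T),\qquad \sum_{t\le T}\Delta(x_t)^2\le L^K\ \text{ on }\mathcal G. \tag{3}$$

Let $F$ be the face containing $x^*$, and let $-H\prec0$ be the Hessian of $f$ along $F$ at $x^*$. Define $u(x)=H^{1/2}(x-x^*)_F\in\mathbb R^k$, where the subscript keeps the coordinates that vary on $F$. Put $u_t=u(x_t)$ and $Dg=H^{-1/2}\nabla_Fg(x^*)$. Nondegeneracy gives
$$|u(x)|^2\le C\Delta(x)\ \text{ on }\mathcal X,\qquad \Delta(x)=\tfrac12|u(x)|^2+O(|u(x)|^3)\ \text{ on }F. \tag{4}$$
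Call round $s+1$ *regular* if $\sqrt T\le s<T$ and $\|\gamma_s\|_s\le\lambda$. On $\mathcal G$, such a round has $\|e_s+\gamma_s\|_s\le2\lambda$.

**Lemma 2.** *On $\mathcal G$, we have $\|g\|_{C^2}\le CL^{-1/2}\|g\|_t$ for all $t\ge\sqrt T$ and $g\in\mathcal F$. In each regular round, $x_{s+1}\in F$ and*
$$|u_{s+1}-D(e_s+\gamma_s)|\le C\lambda L^{-1/2}|D(e_s+\gamma_s)|. \tag{5}$$

*Proof.* Let $t=\lceil\sqrt T\rceil$, and suppose that $w_t(x)\ge2(\Delta(x)+1)/\sqrt L$ for some $x$. The same bound then holds for $w_s(x)$ when $d\le s<t$. For these $s$, the conditional probability that $\tilde f_s(x)\ge f^*+1$ and $\|\gamma_s\|_s^2\le C_2L$ is at least
$$\bar\Phi(\sqrt{K_1\lambda}+\sqrt L/2)-T^{-3}\ge T^{-1/4}.$$
On that event, $1\le(\tilde f_s-f)(x_{s+1})\le C\sqrt L\,w_s(x_{s+1})$. Hence $\sum_s\mathbb E_sw_s(x_{s+1})^2\ge T^{1/4}/(CL)$, contradicting Lemma 1. So $\sup_xw_t(x)\le C/\sqrt L$, and the first claim follows from the equivalence of norms on $\mathcal F$.

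In a regular round, $g=e_s+\gamma_s$ thus has $C^2$ norm $\varepsilon\le C\lambda/\sqrt L$. Every maximiser of $f+g$ is close to $x^*$. It lies in $F$, because the derivatives of $f$ in the remaining coordinates are nonzero at $x^*$. The first-order condition is $u=Dg+O(\varepsilon|u|+|u|^2)$. It gives $|u|\le2|Dg|\le C\varepsilon$, and then (5). □

Put $\Lambda=e^{\lambda^2/4}$. This exceeds every power of $L$ and is $T^{o(1)}$. For $T^{4/5}\le t\le T$, let $\mathcal R_t$ be the set of regular rounds in $(t/\Lambda,t]$, and let $\mathcal I_t$ contain the other rounds up to $t$. We have $\mathbb P(\chi_d^2>\lambda^2)\le e^{-\lambda^2/3}$. Lemma 1, (3), (4) and Cauchy–Schwarz therefore give, on $\mathcal G$,
$$|\mathcal I_t|\le\frac{2t}\Lambda,\qquad \sum_{s\in\mathcal I_t}\big(\Delta(x_s)+|u_s|^2\big)\le L^K\sqrt{t/\Lambda},\qquad Y_t:=\frac1{\sqrt t}\sum_{s\le t}|u_s|^2\le L^K. \tag{6}$$

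If $k=0$, every regular round plays $x^*$, and Theorem 1 follows from (3) and (6). Assume from now on that $k\ge1$.

**Lemma 3.** *Let $v_t=\max\{|Dg|:\|g\|_t\le1\}$. On $\mathcal G$, $v_t^2\le9/\sqrt t$ for $T^{3/4}\le t\le T$.*

*Proof.* Let $t\ge3\sqrt T$ and $t'=\lfloor t/2\rfloor$. Suppose that $v_t^2>9/\sqrt t$ and $v_{t'}\le2v_t$. Choose $g$ with $\|g\|_t=1$ and $|Dg|=v_t$. For $t'\le s<t$ and every draw with $\|\gamma_s\|_s\le\lambda$, Lemma 2 and Taylor's theorem give
$$g(x_{s+1})=g(x^*)+Dg\cdot De_s+Dg\cdot D\gamma_s+O(\lambda^2L^{-1/2}v_t^2).$$

For fixed $g$, the variable $Dg\cdot D\gamma_s$ is conditionally Gaussian. Since $\|g\|_s\le1$, its standard deviation is at least $|Dg|^2=v_t^2$. A Gaussian lies within $0.6$ standard deviations of a given point with probability less than $0.46$. Thus $|g(x_{s+1})|\ge v_t^2/2>4.5/\sqrt t$ with conditional probability at least $1/2$.

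For $Z_s=\min\{1,tg(x_{s+1})^2/20\}$, this gives $\sum_{s<t}\mathbb E_sZ_s\ge t/4$. But $\sum_{s<t}Z_s\le t/20$, contradicting Lemma 1.

Hence $a_t=\sqrt t\,v_t^2$ satisfies $a_t\le\max\{9,\,0.36\,a_{t'}\}$. Also $a_t\le CT^{1/4}$ for $t\le3\sqrt T$. For $t\ge T^{3/4}$ we can iterate at least $\frac14\log_2T-C$ times, which proves the claim. □

Let $\mathcal A\subseteq\mathcal F$ be the space of functions $\ell=a+b\cdot u$, and put $B_t(\ell)=ta^2+\sqrt t\,|b|^2$. Lemma 3 gives $\sqrt t\,|b|^2\le9\|\ell\|_t^2$. Also $ta^2\le2\|\ell\|_t^2+2\sqrt t\,|b|^2Y_t$. So on $\mathcal G$, for $T^{4/5}\le t\le T$,
$$\frac{B_t(\ell)}{C(1+Y_t)}\le\|\ell\|_t^2\le C(1+Y_t)B_t(\ell). \tag{7}$$
Let $\Pi_t$ be the orthogonal projection onto $\mathcal A$ for $\langle\cdot,\cdot\rangle_t$. The next lemma removes all other parameters from the problem.

**Lemma 4.** *Put $\hat u_{t+1}=D\Pi_t(e_t+\gamma_t)$. On $\mathcal G$, if $t\ge T^{4/5}$ and round $t+1$ is regular, then*
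$$|u_{t+1}-\hat u_{t+1}|\le C\lambda^4L^{-1/2}t^{-1/4}.$$

*Proof.* For $g\in\mathcal F$, let $\ell_g=g(x^*)+Dg\cdot u$. Lemmas 2 and 3 give $|u_s|^2\le C\lambda^2/\sqrt s$ for $s\in\mathcal R_t$. Hence
$$\sum_{s\in\mathcal R_t}(g-\ell_g)(x_s)^2\le C\|g\|_{C^2}^2\lambda^4\ln\Lambda\le C\lambda^6L^{-1}\|g\|_t^2 .$$
By (6) and (7), $\sum_{s\in\mathcal I_t}\ell(x_s)^2\le L^{-1}\|\ell\|_t^2$ for every $\ell\in\mathcal A$. Applying Cauchy–Schwarz separately on $\mathcal R_t$ and $\mathcal I_t$, we obtain
$$|\langle g-\ell_g,\ell\rangle_t|\le C\lambda^3L^{-1/2}(\|g\|_t+\|\ell_g\|_t)\|\ell\|_t .$$
Take $\ell=\Pi_tg-\ell_g$, and use $\|\ell_g\|_t\le\|g\|_t+\|\ell\|_t$. This gives $\|\Pi_tg-\ell_g\|_t\le C\lambda^3L^{-1/2}\|g\|_t$. Now put $g=e_t+\gamma_t$, and apply Lemma 3 and (5). □

**Lemma 5.** *Let $Q_t^{\mathcal A}=\|\Pi_te_t\|_t^2$. The second moments of $Y_T\mathbf 1_{\mathcal G}$ and $Q_T^{\mathcal A}\mathbf 1_{\mathcal G}$ are bounded as $T\to\infty$.*

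*Proof.* Fix $T^{4/5}\le t\le T$. Apply (2) on $\mathcal A$, and put $W=\sum_{j\ge1}2^{-j}W_t^{2^{-j}B_t}$. Then $\mathbb EW\le1$, so $\ln(1+W)$ has a bounded second moment. By (7), some $j$ with $2^j\le C(1+Y_t)$ satisfies $2^{-j}B_t\preceq V_t$ on $\mathcal A$. The corresponding term of $W$ gives
$$Q_t^{\mathcal A}\le C\ln(2+Y_t)+C\ln(1+W)\quad\text{on }\mathcal G.$$
Let $y_t$ be the $L^2(\mathbb P)$ norm of $Y_t\mathbf 1_{\mathcal G}$. For each $\eta>0$, the norm of $Q_t^{\mathcal A}\mathbf 1_{\mathcal G}$ is then at most $C_\eta+\eta y_t$.

By Lemmas 3 and 4, a regular round $s+1$ with $s\ge T^{4/5}$ has
$$|u_{s+1}|^2\le Cs^{-1/2}\big(1+Q_s^{\mathcal A}+\|\gamma_s\|_s^2\big).$$
Sum over $\mathcal R_t$, use (6) for $\mathcal I_t$, and apply Minkowski's inequality. With $\eta$ small enough, we obtain
$$y_t\le C+\tfrac12\max_{t/(2\Lambda)\le s\le t}y_s\qquad(t\ge2\Lambda T^{4/5}).$$
Starting from $t=T$, iterate $\lceil\lambda^2\rceil$ times. All indices remain $T^{1-o(1)}$. Since $y_s\le L^K=e^{K\lambda}$ by (6), it follows that $y_T\le C$. □

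### The Limiting Diffusion

Diffusion limits for TS with finitely many arms were studied by Fan and Glynn (2021) and Kuang and Wager (2024). In our case the state is a positive definite matrix $M$, indexed by $0,\dots,k$, and a vector $S\in\mathbb R^{k+1}$.

Let $\theta=M^{-1}S$. Let $b$ consist of the last $k$ entries of $\theta$, and let $\Sigma$ be the lower right $k\times k$ block of $M^{-1}$. With $\beta$ a Brownian motion, consider
$$dM=A\,dr,\qquad dS=A^{1/2}d\beta,\qquad A=\begin{pmatrix}1&b^{\mathrm T}\\ b&bb^{\mathrm T}+\Sigma\end{pmatrix}. \tag{8}$$

The coefficients are smooth, and solutions do not explode. Indeed, $M$ increases, so $M^{-1}$ stays bounded. The process $(\det M)^{-1/2}\exp(S^{\mathrm T}M^{-1}S/2)$ is a mixture of exponential supermartingales, so it is almost surely bounded. Along each path, $\operatorname{tr}A$ is therefore at most a constant times $\ln(2+\operatorname{tr}M)$. Thus $M$, and then $S$, stays bounded on finite intervals.

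Let $\Psi_r=\operatorname{diag}(r^{-1/2},r^{-1/4}I_k)$, and suppose $M_{00}(r)=r$. The rescaled process $(\Psi_rM\Psi_r,\Psi_rS)$ is time-homogeneous in $\tau=\ln r$. It lives on $\mathcal O=\{(M,S):M\succ0,\ M_{00}=1\}$. Denote its semigroup by $P_\tau$. On $\mathcal O$, write
$$M=\begin{pmatrix}1&p^{\mathrm T}\\p&N\end{pmatrix},\qquad \Gamma=N-pp^{\mathrm T}=\Sigma^{-1}.$$
The rescaled variables satisfy
$$\dot p=b-\tfrac34p,\qquad \dot N=bb^{\mathrm T}+\Gamma^{-1}-\tfrac12N,\qquad \dot\Gamma=(b-p)(b-p)^{\mathrm T}+\Gamma^{-1}-\tfrac12\Gamma. \tag{9}$$
The variable $\theta$ has the invertible diffusion matrix $M^{-1}A^{1/2}$.

**Lemma 6.** *For every compact $\mathcal K\subset\mathcal O$, there are $\tau,\alpha>0$ and a probability measure $\nu$ such that $P_\tau(z,\cdot)\ge\alpha\nu$ for all $z\in\mathcal K$.*

*Proof.* Use the coordinates $(\theta,p,N)$, and let $\mathbf e_i$ be the standard basis vectors. The noise fields span the $\theta$ directions. Modulo these directions, the bracket of $\partial_{b_i}$ with the drift has $(p,N)$ component $(\mathbf e_i,\mathbf e_ib^{\mathrm T}+b\mathbf e_i^{\mathrm T})$. A second bracket, with $\partial_{b_j}$, gives $(0,\mathbf e_i\mathbf e_j^{\mathrm T}+\mathbf e_j\mathbf e_i^{\mathrm T})$.

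Thus the parabolic Hörmander condition holds everywhere, and $P_1$ has a jointly smooth density (Ichihara and Kunita 1974). In particular, $P_1(z,\cdot)\ge\alpha'\nu$ for some $\alpha'>0$, some $\nu$, and all $z$ in an open neighbourhood $U$ of $z_*=(0,0,\sqrt2I)$.

By controlling the noise, we can move $\theta$ linearly to zero in unit time and hold it there. Then (9) gives $p\to0$, and the extreme eigenvalues of $\Gamma$ tend to $\sqrt2$, uniformly over starting points in $\mathcal K$. So all these controlled paths lie in $U$ at a common time $\tau'$.

By the support theorem (Stroock and Varadhan 1972), every neighbourhood of a controlled path has positive probability. Hence $P_{\tau'}(z,U)>0$ on $\mathcal K$. This function of $z$ is lower semicontinuous, so its infimum on $\mathcal K$ is positive. Take $\tau=\tau'+1$. □

### Proof of Theorem 1

*Approximation by the diffusion.* For $0<r\le1$, put
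$$z_s=\Psi_T\binom1{u_s},\qquad M_T(r)=\sum_{s\le rT}z_sz_s^{\mathrm T},\qquad \bar S_T(r)=\sum_{s\le rT}z_s\xi_s.$$
Let $\mu_T$ be the law of $(M_T(1),\bar S_T(1))$, redefined arbitrarily on the event of vanishing probability where $M_T(1)$ is singular. On $\mathcal G$, $Q_T^{\mathcal A}=\bar S_T(1)^{\mathrm T}M_T(1)^{-1}\bar S_T(1)$. Lemma 5 and (7) therefore show that the laws $\mu_T$ are tight in $\mathcal O$.

Fix $r_0\in(0,1)$. Consider the process on $[r_0,1]$, stopped when it leaves a compact subset of $\{(M,S):M\succ0\}$. Given the first $s$ rounds, $T^{1/4}\hat u_{s+1}$ is exactly Gaussian, with mean $b$ and covariance $\Sigma$ evaluated at the current state. If $u_{s+1}$ is replaced by $\hat u_{s+1}$, the increment of $M_T$ thus has conditional mean $A/T$ and conditional variance $O(T^{-2})$.

This replacement changes the partial sums by $o(1)$ in probability, for the following reasons.

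- Regular rounds are covered by Lemma 4 and the bound $T^{1/4}|u_s|\le C\lambda$.
- The actual increments in irregular rounds are covered by (6).
- The replaced increments in irregular rounds have expected total $O(e^{-\lambda^2/6})$, by Cauchy–Schwarz.

Doob's inequality now shows that $M_T(r)-M_T(r_0)-\int_{r_0}^rA\,dr'$ tends to zero uniformly in probability. In the filtration that reveals $x_{s+1}$ at time $s$, the process $\bar S_T$ is a martingale with predictable quadratic variation $M_T$. Since $|z_s|\le CT^{-1/4}$, the largest jumps of both processes vanish in mean square.

These are the hypotheses of the diffusion approximation theorem (Ethier and Kurtz 1986, Theorem 7.4.1, applied after localisation). Along any subsequence on which the initial laws converge, the process therefore converges in law to the solution of (8).

*Uniqueness of the limit.* Take any two instances with the same $k$, and let $\mathcal L$ be the union of their sets of weak limit points of $\mu_T$. This family is tight. The algorithm does not depend on the horizon. The preceding step therefore shows that, for each $\tau>0$, every member of $\mathcal L$ equals $\mu P_\tau$ for some $\mu\in\mathcal L$.

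Let $\delta$ be the total variation diameter of $\mathcal L$. Given $\varepsilon>0$, choose a compact $\mathcal K$ of mass at least $1-\varepsilon$ under every member, and apply Lemma 6. Suppose two members are at distance $\delta'$. The positive and negative parts of their difference each put mass at least $\delta'-\varepsilon$ on $\mathcal K$. Their images under $P_\tau$ are then at distance at most $\delta'-\alpha(\delta'-\varepsilon)$.

Hence $\delta\le(1-\alpha)\delta+\alpha\varepsilon$, that is, $\delta\le\varepsilon$. So $\mu_T$ converges to a stationary law $\pi_k$ that depends only on $k$.

*Convergence of the regret.* By (4), (6) and Lemma 2,
$$\mathrm{Reg}_T/\sqrt T=(\tfrac12+o(1))Y_T+o(1)\quad\text{on }\mathcal G.$$
Here $Y_T$ is the trace of the block $N$ of $M_T(1)$. This proves convergence in distribution. Lemma 5 and (3) give convergence of the means to
$$c_k:=\tfrac12\mathbb E_{\pi_k}\operatorname{tr}N<\infty.$$

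*Bounds on the constant.* Stationarity and the equation for $N$ in (9) give
$$c_k=\mathbb E_{\pi_k}|b|^2+\mathbb E_{\pi_k}\operatorname{tr}\Gamma^{-1}.$$
We claim that the two terms are equal. Since $\pi_k$ is universal, we may check this in a model of our choice.

Take $m=k$ and $f_0=-|x|^2/2$, and let $\mathcal F$ be the affine functions. Draw the coefficients of $f-f_0$ uniformly from $(0,1)^{k+1}$. Every such $f$ is nondegenerate with an interior maximiser. In this model $b=T^{1/4}De_T$, where $D$ extracts the slope, and $\Gamma^{-1}$ is the conditional covariance of $T^{1/4}D\gamma_T$. In particular, $\Gamma$ is determined by the observed history.

The posterior of $f$ is the law of $\hat f_T+\gamma_T$, conditioned on its coefficients lying in the cube. By Lemma 2 and (3), $\hat f_T+\gamma_T\to f$ in probability. The effect of this conditioning therefore vanishes in expected total variation. Passing to the limit, the law of $b$ given $\Gamma$ under $\pi_k$ is $\mathcal N(0,\Gamma^{-1})$. This proves the claim, so $c_k=2\mathbb E_{\pi_k}\operatorname{tr}\Gamma^{-1}$.

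By (9), the least eigenvalue $\rho$ of $\Gamma$ satisfies $\dot\rho\ge1/\rho-\rho/2$ almost everywhere. Thus $\rho(\tau)^2\ge2(1-e^{-\tau})$. Stationarity forces $\Gamma\succeq\sqrt2I$, and so $c_k\le\sqrt2\,k$. Finally, $N\succeq\Gamma$ and Cauchy–Schwarz give
$$c_k^2\ge\mathbb E_{\pi_k}\operatorname{tr}\Gamma\cdot\mathbb E_{\pi_k}\operatorname{tr}\Gamma^{-1}\ge k^2.\qquad\square$$

### Proof of Proposition 1

The idea that curvature turns random perturbations into exploration also underlies the analysis of Abeille, Janz, and Pike-Burke (2025). Here we need only an upper bound on second derivatives, and the maximiser is allowed to jump.

Suppose that the second derivatives of $h\pm g$ are bounded by $\kappa$, and that $|\nabla g|\le\kappa/2$. Let $x=X(h)$ and $x_\pm=X(h\pm g)$. Both numbers $J(h\pm g)-J(h)\mp g(x)$ are nonnegative.

If $0<x_i<1$, then $\partial_ih(x)=0$, and the $i$th coordinate can move a distance $1/2$ in at least one direction. Moving it by $|\partial_ig(x)|/\kappa$ shows that one of the two numbers is at least $(\partial_ig(x))^2/(2\kappa)$. Since $J(h\pm g)\le J(h)\pm g(x_\pm)$, we obtain
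$$g(x_+)-g(x_-)\ge J(h+g)+J(h-g)-2J(h)\ge\frac{|\nabla^\circ g(x)|^2}{2m\kappa}. \tag{10}$$

Work on $\mathcal E$, and scale $g$ so that $\|g\|_t=L^{-1/2}$. For $d\le s<t$ and $\|\gamma\|_s^2\le C_2L$, inequality (10) applies to $h=\hat f_s+\gamma$ with $\kappa=C\sqrt L$. Moreover, $|\langle\gamma,g\rangle_s|\le C$, so the Gaussian densities at $\gamma$ and $\gamma\pm g$ are within a constant factor. Squaring (10), integrating and changing variables gives
$$\mathbb E_s\big[|\nabla^\circ g(x_{s+1})|^4\mathbf 1\{\|\gamma_s\|_s^2\le C_2L\}\big]\le CL\,\mathbb E_s\,g(x_{s+1})^2 .$$
Sum over $s$ and apply Lemma 1 to both sides. This yields
$$\sum_{s\le t}|\nabla^\circ g(x_s)|^4\le CL(\|g\|_t^2+L)\le CL^2,$$
which is the first inequality in (1).

For the second, $\nabla^\circ\tilde f_s(x_{s+1})=0$ implies that
$$\nabla^\circ f(x_{s+1})=-\nabla^\circ(e_s+\gamma_s)(x_{s+1}).$$
Divide the indices $d\le s<T$ into $O(L)$ intervals according to $\lfloor\log_2\det V_s\rfloor$. If $s$ lies in an interval ending at $t$, then $V_{t+1}\preceq CV_s$, so $\|e_s+\gamma_s\|_{t+1}^2\le CL$. Expanding in a basis $g_1,\dots,g_d$ orthonormal for $\|\cdot\|_{t+1}$ gives
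$$|\nabla^\circ f(x_{s+1})|^4\le CL^2\sum_i|\nabla^\circ g_i(x_{s+1})|^4.$$
By the first inequality, each interval contributes at most $CL^6$. □

### Proof of Proposition 2

*The possible designs.* For each face $F$, choose a nonempty finite set $\mathcal C_F\subset\bar F$ containing all zeros of $\nabla_Ff$ in $\bar F$. The Morse property makes this possible. It also gives $\operatorname{dist}(x,\mathcal C_F)\le C|\nabla_Ff(x)|$ on $\bar F$.

Assign round $s$ to the pair $(F,c)$, where $x_s\in F$ and $c\in\mathcal C_F$ is nearest to $x_s$. Put $\rho_s=|x_s-c|$. By (1), $\sum_s\rho_s^4\le L^K$ on $\mathcal E$.

Let $n_{F,c}$ count the rounds up to $t$ assigned to $(F,c)$, and define
$$B_{\mathbf n}(g)=\|g\|_d^2+\sum_{F,c}\big(n_{F,c}\,g(c)^2+\sqrt{n_{F,c}}\,|\nabla_Fg(c)|^2\big).$$
We claim that on $\mathcal E$,
$$L^{-K}B_{\mathbf n}(g)\le\|g\|_t^2\le L^KB_{\mathbf n}(g)\qquad(g\in\mathcal F,\ d\le t\le T). \tag{11}$$

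For a round assigned to $(F,c)$, Taylor's theorem gives
$$|g(x_s)-g(c)|\le|\nabla_Fg(c)|\rho_s+C\|g\|_d\,\rho_s^2. \tag{12}$$
Over these rounds, $\sum\rho_s^2\le L^K\sqrt{n_{F,c}}$ by Cauchy–Schwarz. This proves the upper bound in (11).

Next, $|\nabla_Fg(c)|\le|\nabla^\circ g(x_s)|+C\|g\|_d\,\rho_s$. Summing fourth powers and using (1) gives $n_{F,c}|\nabla_Fg(c)|^4\le L^K\|g\|_t^4$. Substituting this into (12) gives $n_{F,c}\,g(c)^2\le L^K\|g\|_t^2$. The lower bound in (11) follows.

*The tail of $Q^*$.* Round each nonzero count down to a power of two. By (11), there is a deterministic family of at most $L^K$ positive definite matrices with the following property. On $\mathcal E$, for each $t$ some member $B$ satisfies $2B\preceq V_t\preceq L^KB$. For this member, (2) gives $e^{Q_t/3}\le L^KW_t^B$. The maximal inequality and a union bound over the family prove the tail estimate.

*The regret.* We use the optimism argument of Abeille and Lazaric (2017), keeping track of the probability of optimism. Let $h_t$ minimise $J$ over $\{h:\|h-f\|_t\le2\sqrt{C_2L}\}$. Put $\delta_t=f^*-J(h_t)\ge0$, which is determined before $\gamma_t$ is drawn. On $\mathcal E$,
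$$\Delta(x_{t+1})=f^*-J(\tilde f_t)+(\tilde f_t-f)(x_{t+1})\le\delta_t+C\sqrt L\,w_t(x_{t+1}).$$

We have $|e_t(x)|\le\sqrt{Q_t}\,w_t(x)$, and $\gamma_t(x)$ has conditional standard deviation $w_t(x)$. Apply this at a maximiser of $f$. If $Q_t\le C_1L$, then with conditional probability at least $\frac12\bar\Phi(\sqrt{Q_t})$ both $J(\tilde f_t)\ge f^*$ and $\|\gamma_t\|_t^2\le C_2L$ hold. For such a draw,
$$\delta_t\le(\tilde f_t-h_t)(x_{t+1})\le C\sqrt L\,w_t(x_{t+1}).$$
Hence $\bar\Phi(\sqrt{Q_t})\,\delta_t^2\le CL\,\mathbb E_tw_t(x_{t+1})^2$. By Lemma 1, on $\mathcal E$,
$$\sum_{t\le T}\Delta(x_t)^2\le\frac{CL^2}{\bar\Phi(\sqrt{Q^*})}\le L^Ke^{Q^*/2}.$$
Finally, Cauchy–Schwarz and the tail estimate give
$$R(T)\le L^K\sqrt T\,\mathbb E[e^{Q^*/4}\mathbf 1_{\mathcal E}]+C\le L^K\sqrt T.\qquad\square$$

### Proof of Proposition 3

Here $k=m$ and $f=f^*-|u|^2/2$. For small $p\in\mathbb R^m$, the function $f_p=f^*-|u-p|^2/2$ differs from $f$ by a small affine function and has maximum $f^*$. Give $p$ a smooth prior supported in a small ball, with Fisher information of finite trace $I_0$.

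Put $U_t=\mathbb E\sum_{s\le t}|u_s-p|^2$. The Bayesian regret is $U_T/2$. Since $\nabla_pf_p=u-p$, the expected trace of the Fisher information in the first $t$ observations is $U_t$.

The multivariate van Trees inequality (Gill and Levit 1995) bounds the mean squared error of any estimator of $p$ from below by $m^2/(U_t+I_0)$. Applied to $u_{t+1}$, it gives $U_{t+1}-U_t\ge m^2/(U_t+I_0)$. So $(U_t+I_0)^2$ grows by at least $2m^2$ in each round, and $U_T/2\ge m\sqrt{T/2}-I_0/2$. □
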